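\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\eps}{\boldsymbol{\epsilon}}
\newcommand{\tol}{\epsilon_{\mathrm{tol}}}
\newcommand{\hatR}{\widehat{\mathfrak{R}}}
\newcommand{\hatE}{\widehat{\mathcal{E}}}
\newcommand{\Etrue}{\mathcal{E}}
\newcommand{\rate}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sg}[1]{\lVert #1\rVert_{\mathrm{sg}}}

\title{Sharp Complexity Bounds for Learning Projected Gradient Descent Solver Iterates}
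\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp Complexity Bounds for Learning Solver Iterates}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Solver runs are the expensive part of training a generative model to propose initial guesses for parametric optimization, so it is attractive to keep the last $k+1$ iterates from each of $N$ runs.
For $d$-dimensional box-constrained quadratic programs solved by projected gradient descent, Li and Beeson bounded the generalization gap of a two-layer diffusion model trained in this way.
With weight norms and data radii fixed, their bound has order $d/\sqrt N$ and requires bounded noise.
We first replace the factor $\sqrt{12d}$ in their Rademacher bound by $\sqrt\pi$, with no additional assumption.
For independent Gaussian noise we then prove a bound of order $1/\sqrt{dN}+1/\sqrt{N(k+1)}$.
Its general form tracks the weight norms, solver contraction, noise level, discount and confidence level.
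Over an explicit range of parameters, one family of quadratic programs attains every term up to an absolute constant.
We close by discussing how many iterates are worth keeping.
\end{abstract}

\section{Introduction}

A generative model trained on solved instances of a parametric optimization problem can give a numerical solver good starting points for a new instance.
Both variational auto-encoders~\cite{amortized} and diffusion models~\cite{diffusolve} have been used in this role.
Since each training instance costs a solver run, the method GLENS~\cite{glens} keeps the last several iterates of a run together with its end point.

Li and Beeson~\cite{LB} proved a generalization bound for this strategy.
They apply projected gradient descent (PGD) to box-constrained quadratic programs (QPs) in $d$ variables, keep $k+1$ iterates from each of $N$ runs, and train a two-layer noise predictor.
With weight norms and data radii fixed and no discounting, their bound has order $d/\sqrt N$ for every $k$.
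It also assumes that the noise has norm at most $\sqrt d$, which a Gaussian vector violates with constant probability.
They name tighter network bounds, the dependence among iterates, and Gaussian noise as open directions.

Two observations lead to the sharp rate.
The Euclidean loss is an average of one-dimensional losses, so it can be handled without vector contraction.
Also, the iterates of one run share a problem instance but receive independent noise, and these two sources of randomness average out at different speeds.

Our contributions are as follows.
First, under the assumptions of~\cite{LB}, we replace the factor $\sqrt{12d}$ in their complexity bound by $\sqrt\pi$ (Theorem~\ref{thm:rad}).
Second, we prove a bound for unbounded noise that separates the effect of the runs from the effect of the noise (Theorem~\ref{thm:main}).
In the regime above its order is
\[
\frac1{\sqrt{dN}}+\frac1{\sqrt{N(k+1)}}.
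\]
Third, we construct PGD trajectories on which all terms of the general bound are attained simultaneously (Theorem~\ref{thm:lower}).

Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:iterates} describes the retained iterates.
Section~\ref{sec:gen} proves the upper bounds, and Section~\ref{sec:examples} gives the matching examples.
Section~\ref{sec:discussion} draws consequences for data collection, and Section~\ref{sec:conclusion} summarizes.

\section{Problem Setup and Background}\label{sec:setup}

We use the model of~\cite{LB}. The symbol $\norm\cdot$ denotes the Euclidean norm.

\subsection{Parametric Optimization and Projected Gradient Descent}

A problem instance is the QP
\begin{equation}\label{eq:qp}
\min_{\vx\in\R^d}\ \tfrac12\vx^TQ\vx-\vb^T\vx\quad\text{subject to}\quad\vx\le\vu,
\end{equation}
where $Q$ is symmetric with extreme eigenvalues $\lambda_{\max}\ge\lambda_{\min}>0$.
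The vector $\vth$ lists the entries of $(Q,\vb,\vu)$, and $\vx^*(\vth)$ is the minimizer.
One step of PGD is
\[
T_{\vth}(\vx):=\min\{\vu,\ \vx-\eta(Q\vx-\vb)\},\qquad \eta:=\frac{2}{\lambda_{\max}+\lambda_{\min}},
\]
with the minimum taken coordinatewise.
A run starts at a feasible $\vx^0$ and stops at the first $n\ge1$ for which $\norm{T_{\vth}^{n-1}(\vx^0)-T_{\vth}^{n}(\vx^0)}\le\tol$.

\subsection{Generative Learning Framework}

In a denoising diffusion model~\cite{ddpm}, each diffusion step $t$ has a signal level $\bar\alpha_t\in(0,1)$ and an embedding $\tau_t$.
A point $\vx$ and a noise vector $\eps\in\R^d$ give the input
$\vz=(\sqrt{\bar\alpha_t}\,\vx+\sqrt{1-\bar\alpha_t}\,\eps,\vth,\tau_t)$
and the loss $\norm{g_\phi(\vz)-\eps}$.
The predictor is
\begin{equation}\label{eq:class}
g_\phi(\vz)=\sum_{s=1}^m\va_s\psi(\vw_s^T\vz),\qquad \sum_s\norm{\va_s}\le A,\quad\norm{\vw_s}\le W,
\end{equation}
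where $\va_s\in\R^d$ and $\psi:\R\to[0,1]$ is $L_1$-Lipschitz with $\psi(0)=0$.
Suprema over $\phi$ range over the compact set of weights in~\eqref{eq:class}.
We write
\[
\Lambda:=L_1W,\qquad \kappa:=\min\Bigl\{1,\frac{1+A}{\sqrt d}\Bigr\}.
\]

Let $\sg X:=\sup_{p\ge1}\norm X_{L^p}/\sqrt p$ be the sub-Gaussian norm.
Our main bound allows any noise law such that
\begin{equation}\label{eq:noise}
\sg{\va^T\eps}\le K\norm\va\quad\text{for all }\va\in\R^d,\qquad \sg{\,\norm\eps-\sqrt d\,}\le K.
\end{equation}
The law $\mathcal N(0,I_d)$ satisfies~\eqref{eq:noise} with an absolute constant $K$~\cite[Theorem 3.1.1]{vershynin}.
So does its projection onto the ball of radius $\sqrt d$, because projecting increases neither $|\va^T\eps|$ nor $|\norm\eps-\sqrt d|$.
The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $K$. For Gaussian noise these constants are absolute.

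\section{Analysis of Solver-Iterate Data}\label{sec:iterates}

Fix $k\ge1$. Run $i\in\{1,\ldots,N\}$ has parameter $\vth_i$, initial guess $\vx_i^0$ and diffusion step $t_i$, and it stops after $n_i\ge k$ steps.

\begin{definition}[Path and observed radius]
The $k$-neighborhood path of run $i$ consists of the points $\vx_{i,j}:=T_{\vth_i}^{n_i-j}(\vx_i^0)$, $j=0,\ldots,k$.
The observed radius is $\hat r_k:=\max_i\norm{\vx_{i,k}-\vx^*(\vth_i)}$.
\end{definition}

The paths are those of~\cite{LB}.
The radius $r_k$ used there is the supremum of $\norm{\vx-\vx^*(\vth_i)}$ over all $i$ and all feasible $\vx$ with $\norm{T_{\vth_i}^{k-1}(\vx)-T_{\vth_i}^{k}(\vx)}\le\tol$.
Thus $\hat r_k\le r_k$, and $r_k$ can be infinite.
For example, if $Q=\operatorname{diag}(1,3)$ and $\vb=\vu=0$, then every point $(0,-s)$ with $s>0$ reaches the optimum in one step, so $r_k=\infty$ for $k\ge2$.

Projection is nonexpansive, so $T_{\vth_i}$ is Lipschitz with constant equal to the operator norm of $I_d-\eta Q$, namely $\rho_i:=(\lambda_{\max}-\lambda_{\min})/(\lambda_{\max}+\lambda_{\min})$.
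It also fixes $\vx^*(\vth_i)$.
With $\rho:=\max_i\rho_i$ we obtain, as in~\cite{LB},
\begin{equation}\label{eq:contract}
\norm{\vx_{i,j}-\vx^*(\vth_i)}\le\rho^{k-j}\hat r_k.
\end{equation}

We next split each input into a part determined by the run and a noise part.
Whenever a noise vector is used as an input, we identify $\eps$ with $(\eps,0,0)$. Then
\[
\vz_{i,j}=\vy_{i,j}+\beta_i\eps_{i,j},\qquad
\vy_{i,j}:=(\sqrt{\bar\alpha_{t_i}}\,\vx_{i,j},\vth_i,\tau_{t_i}),\qquad
\beta_i:=\sqrt{1-\bar\alpha_{t_i}}.
\]
Let $R_{x^*}$, $R_\theta$, $R_\tau$ and $\beta\le1$ be the maxima over $i$ of $\norm{\vx^*(\vth_i)}$, $\norm{\vth_i}$, $\norm{\tau_{t_i}}$ and $\beta_i$.
By~\eqref{eq:contract},
\begin{equation}\label{eq:M}
\norm{\vy_{i,j}}+\beta_i\le M_j:=R_*+\rho^{k-j}\hat r_k,\qquad R_*:=R_{x^*}+R_\theta+R_\tau+\beta.
\end{equation}
The counterpart of $R_*$ in~\cite{LB} is the larger radius $R_0:=R_{x^*}+R_\theta+R_\tau+\sqrt d$.

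\section{Generalization Bounds Based on Rademacher Complexity}\label{sec:gen}

Vector-valued predictors are usually analyzed through Maurer's vector-contraction inequality~\cite{maurer}, as in~\cite{LB} and in the path-norm bounds of Lei and Xie~\cite{leixie}.
That route cannot avoid $\sqrt d$ for the class~\eqref{eq:class}: a single hidden unit equal to one on the sample already contributes order $A\sqrt{d/N}$ to the right side of the inequality.
Bern\'a, Falc\'o and Mond\'ejar~\cite{berna} obtain bounds independent of the output dimension for the squared loss, using rank-one units and product classes. We treat a quadratic term in a similar way.
Liu, Yang and Zhu~\cite{lyz} handle Gaussian noise for shallow networks by truncation, also for the squared loss and with dimension-dependent constants.

The unsquared loss is not smooth and needs another argument.
The closest precedent for ours is the work of Woodruff and Yasuda~\cite{wy} on coresets for linear regression and power means.
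They reduce Euclidean norms to scalar problems by a Gaussian embedding, subtract the loss of the zero predictor, and control each scalar problem at all scales.
We combine these ideas with the comparison lemma of Meir and Zhang~\cite{mz}, which avoids any logarithmic loss.
Our separation of two sampling levels follows Chen, Liu and Ma~\cite{clm}, who used it for ranking.

\subsection{Risks and Standard Tools}

For a discount $\gamma\in(0,1]$, set
\[
\omega_j:=\frac{\gamma^j}{k+1},\qquad
\Gamma_1:=\sum_{j=0}^k\omega_j,\qquad
\Gamma_2:=\Bigl(\sum_{j=0}^k\omega_j^2\Bigr)^{1/2},\qquad
\bar M:=\sum_{j=0}^k\omega_jM_j.
\]
Note that $\Gamma_2\le\Gamma_1\le1$ and $\Gamma_2\le(k+1)^{-1/2}$.
The loss of path $i$ is $J_i(\phi):=\sum_j\omega_j\norm{g_\phi(\vz_{i,j})-\eps_{i,j}}$, and $\mathcal J$ is the class of path losses.
The two risks and the generalization gap are
\[
\hatE(\phi):=\frac1N\sum_{i=1}^NJ_i(\phi),\qquad
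\Etrue(\phi):=\E J_1(\phi),\qquad
\Delta:=\sup_\phi|\Etrue(\phi)-\hatE(\phi)|.
\]
Throughout, the $\sigma_i$ are independent uniform signs, independent of everything else.
The empirical Rademacher complexity of a class $\mathcal F$ on a sample $X_1,\ldots,X_N$ is
$\hatR(\mathcal F):=N^{-1}\E_\sigma\sup_{F\in\mathcal F}\sum_i\sigma_iF(X_i)$.

\begin{theorem}[Standard bound {\cite[Theorem 3.3]{mohri}}]\label{thm:standard}
Suppose the functions in $\mathcal F$ take values in a common interval of length $B$ and the $X_i$ are i.i.d. With probability at least $1-\delta$,
\[
\sup_{F\in\mathcal F}\Bigl(\E F(X_1)-\frac1N\sum_iF(X_i)\Bigr)\le2\hatR(\mathcal F)+3B\sqrt{\frac{\log(2/\delta)}{2N}}.
\]
\end{theorem}

The main theorem of~\cite{LB} assumes $\norm{\eps_{i,j}}\le\sqrt d$. It combines Theorem~\ref{thm:standard}, for $B=A+\sqrt d$, with the estimate
\begin{equation}\label{eq:old}
\hatR(\mathcal J)\le\sqrt{12d}\,\frac{A\Lambda}{\sqrt N}\sum_{j=0}^k\omega_j\bigl(R_0+\rho^{k-j}r_k\bigr).
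\end{equation}

We need three further standard facts.
First~\cite[Lemma 5]{mz}, if $|F_i(\phi)-F_i(\phi')|\le|h_i(\phi)-h_i(\phi')|$ for all $i,\phi,\phi'$, then for any function $P$,
\begin{equation}\label{eq:mz}
\E_\sigma\sup_\phi\Bigl[\sum_i\sigma_iF_i(\phi)-P(\phi)\Bigr]\le\E_\sigma\sup_\phi\Bigl[\sum_i\sigma_ih_i(\phi)-P(\phi)\Bigr].
\end{equation}

Second, let $\varphi_i$ be $1$-Lipschitz with $\varphi_i(0)=0$, and let $h$ range over a bounded subset of $\R^n$.
Then $\E G(\sup_h\sum_i\sigma_i\varphi_i(h_i))\le\E G(\sup_h\sum_i\sigma_ih_i)$ for convex nondecreasing $G$~\cite[Eq.~(4.20)]{LT}.
Applying this to $\pm\varphi_i$ with $G(x)=\max\{x,0\}^p$ gives, for $p\ge1$,
\begin{equation}\label{eq:lt}
\Bigl\|\sup_h\Bigl|\sum_i\sigma_i\varphi_i(h_i)\Bigr|\Bigr\|_{L^p}\le2^{1/p}\Bigl\|\sup_h\Bigl|\sum_i\sigma_ih_i\Bigr|\Bigr\|_{L^p}.
\end{equation}

Third, let $X_i(\phi)$ be independent processes, $Y_i:=\sup_\phi|X_i(\phi)|$ and $Z:=\sup_\phi|\sum_iX_i(\phi)|$. Then
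\begin{equation}\label{eq:conc}
\norm{Z-\E Z}_{L^p}\lesssim\sqrt p\,\Bigl(\sum_i\sg{Y_i}^2\Bigr)^{1/2}.
\end{equation}
This is Yurinskii's martingale argument (see~\cite[Chap.~6]{LT}).
Deleting $X_i$ changes $Z$ by at most $Y_i$, so the $i$th Doob martingale difference of $Z$ has absolute value at most $Y_i+\E Y_i$.
Its conditional moment generating function at $\lambda$ is therefore at most $\exp(C\lambda^2\sg{Y_i}^2)$, and multiplying these bounds gives~\eqref{eq:conc}.

For points $\vz_1,\ldots,\vz_n$ and real weights $c_i$, put $V:=(\sum_ic_i^2\norm{\vz_i}^2)^{1/2}$ and
\begin{align*}
S_1(W')&:=\sup_{\norm\vw\le W'}\Bigl|\sum_i\sigma_ic_i\psi(\vw^T\vz_i)\Bigr|,\\
S_2(W')&:=\sup_{\norm\vw,\norm{\vv}\le W'}\Bigl|\sum_i\sigma_ic_i\psi(\vw^T\vz_i)\psi(\vv^T\vz_i)\Bigr|.
\end{align*}
These satisfy
\begin{equation}\label{eq:units}
\norm{S_1(W')}_{L^2}\le\sqrt2\,L_1W'V,\qquad\norm{S_2(W')}_{L^2}\le8L_1W'V.
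\end{equation}
The first bound follows from~\eqref{eq:lt} and $\E\norm{\sum_i\sigma_ic_i\vz_i}^2=V^2$.
For the second, write $ab=(a+b)^2/4-(a-b)^2/4$.
The map $x\mapsto x^2/4$ is $1$-Lipschitz on $[-2,2]$, so by~\eqref{eq:lt} each square contributes at most $2\sqrt2\norm{S_1(W')}_{L^2}$.

\subsection{Removing the Output Dimension}

The next lemma applies contraction underneath an expectation.
The size $\nu$ of a predictor has to be bounded only in mean square, for each fixed $\phi$.

\begin{lemma}[Contraction under an average]\label{lem:avg}
Let $\xi$ be a random vector independent of $\sigma$. Let $F_i,h_i,\nu$ be functions of $(\phi,\xi)$ that are continuous in $\phi$ and have integrable envelopes, and let $S$ be a function of $\sigma$. Suppose that, for all arguments,
\begin{gather*}
|F_i(\phi,\xi)-F_i(\phi',\xi)|\le|h_i(\phi,\xi)-h_i(\phi',\xi)|,\\
\sum_i\sigma_ih_i(\phi,\xi)\le\nu(\phi,\xi)S(\sigma),\qquad\E_\xi\,\nu(\phi,\xi)^2\le\bar\nu^2.
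\end{gather*}
Then $\E_\sigma\sup_\phi\sum_i\sigma_i\E_\xi F_i(\phi,\xi)\le\bar\nu\norm S_{L^2}$.
\end{lemma}

\begin{proof}
For $\lambda>0$, add and subtract $\lambda\E_\xi\nu^2$, move the supremum inside $\E_\xi$, and apply~\eqref{eq:mz} for each fixed $\xi$:
\begin{align*}
\E_\sigma\sup_\phi\sum_i\sigma_i\E_\xi F_i
&\le\lambda\bar\nu^2+\E_\xi\E_\sigma\sup_\phi\Bigl[\sum_i\sigma_iF_i-\lambda\nu^2\Bigr]\\
&\le\lambda\bar\nu^2+\E_\xi\E_\sigma\sup_\phi\bigl[\nu S-\lambda\nu^2\bigr]
\le\lambda\bar\nu^2+\frac{\E S^2}{4\lambda}.
\end{align*}
The infimum over $\lambda$ is $\bar\nu\norm S_{L^2}$.\qed
\end{proof}

\begin{theorem}[Complexity of the Euclidean loss]\label{thm:rad}
For arbitrary inputs $\vz_i$, targets $\eps_i\in\R^d$ and real weights $c_i$,
\begin{equation}\label{eq:euclid}
\E_\sigma\sup_\phi\sum_i\sigma_ic_i\norm{g_\phi(\vz_i)-\eps_i}\le\sqrt\pi\,A\Lambda\Bigl(\sum_ic_i^2\norm{\vz_i}^2\Bigr)^{1/2}.
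\end{equation}
In particular, if $\norm{\eps_{i,j}}\le\sqrt d$ for all $i,j$, then
\begin{equation}\label{eq:new}
\hatR(\mathcal J)\le\sqrt\pi\,\frac{A\Lambda}{\sqrt N}\sum_{j=0}^k\omega_j\bigl(R_0+\rho^{k-j}\hat r_k\bigr).
\end{equation}
\end{theorem}

\begin{proof}
For $\xi\sim\mathcal N(0,I_d)$ we have $\norm\vv=\sqrt{\pi/2}\,\E|\xi^T\vv|$. Apply Lemma~\ref{lem:avg} with $S=S_1(W)$ and
\[
F_i=c_i|\xi^T(g_\phi(\vz_i)-\eps_i)|,\qquad h_i=c_i\,\xi^Tg_\phi(\vz_i),\qquad\nu=\sum_s|\xi^T\va_s|.
\]
Minkowski's inequality gives $\norm\nu_{L^2}\le\sum_s\norm{\va_s}\le A$, so~\eqref{eq:euclid} follows from~\eqref{eq:units}.
For~\eqref{eq:new}, use subadditivity over $j$ and the bound $\norm{\vz_{i,j}}\le R_0+\rho^{k-j}\hat r_k$.\qed
\end{proof}

\subsection{Separating Solver Runs from Diffusion Noise}

Define
\[
\tilde\ell_\phi(\vz,\eps):=\norm{g_\phi(\vz)-\eps}-\norm\eps,\qquad
q_\phi(\vz,\eps):=\norm{g_\phi(\vz)}^2-2\eps^Tg_\phi(\vz).
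\]
Then $|\tilde\ell_\phi|\le A$.
We claim that there are an indicator $\chi(\eps)$ and functions $\varphi_{\eps}:\R\to\R$ with $\varphi_{\eps}(0)=0$ such that
\begin{equation}\label{eq:split}
\tilde\ell_\phi=\chi\,\tilde\ell_\phi+\varphi_{\eps}(q_\phi),\qquad
\sg\chi\lesssim\kappa,\qquad
\operatorname{Lip}(\varphi_{\eps})\le L_\varphi:=\frac{4\kappa}{1+A}.
\end{equation}
If $A>\sqrt d/4$, then $\kappa\ge1/4$, and we take $\chi=1$ and $\varphi_{\eps}=0$.
Otherwise $(1+A)/\sqrt d\le2\kappa$, and we take
\[
\chi=\mathbf 1\{\norm\eps<\sqrt d/2\},\qquad
\varphi_{\eps}(q)=(1-\chi)\Bigl(\sqrt{\max\{\norm\eps^2+q,\,d/16\}}-\norm\eps\Bigr).
\]
When $\chi=0$ we have $\norm{g_\phi-\eps}\ge\sqrt d/4$, so the identity in~\eqref{eq:split} holds.
The Lipschitz constant is at most $2/\sqrt d\le L_\varphi$.
Finally, $\chi\le2|\norm\eps-\sqrt d|/\sqrt d$, so $\sg\chi\le2K/\sqrt d\lesssim\kappa$. This proves the claim.

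We first bound the complexity that remains after the noise is averaged out. The norm of the noise does not enter the input radius here.

\begin{lemma}[Fluctuations of the runs]\label{lem:runs}
Assume~\eqref{eq:noise}, and let $\bar\ell_\phi(\vy,b):=\E_{\eps}\,\tilde\ell_\phi(\vy+b\eps,\eps)$. Then $|\bar\ell_\phi|\lesssim\kappa A$, and for any fixed pairs $(\vy_i,\beta_i)$,
\[
\E_\sigma\sup_\phi\sum_i\sigma_i\bar\ell_\phi(\vy_i,\beta_i)\lesssim\kappa A\Lambda\Bigl(\sum_i\bigl(\norm{\vy_i}^2+\beta_i^2\bigr)\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
We have $\E|q_\phi|\le A^2+2\sum_s\E|\va_s^T\eps|\lesssim A(1+A)$.
Hence~\eqref{eq:split} gives $|\bar\ell_\phi|\le A\,\E\chi+L_\varphi\E|q_\phi|\lesssim\kappa A$.

For the second claim, use one noise vector $\eps$ for all $i$, and absorb it into the weights:
\[
\vw_s^T(\vy_i+\beta_i\eps)=\tilde\vw_s^T\tilde\vy_i,\qquad
\tilde\vw_s:=(\vw_s,\vw_s^T\eps),\qquad\tilde\vy_i:=(\vy_i,\beta_i).
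\]
Let $\mu_s:=1+(\vw_s^T\eps)^2/W^2$. Then $\norm{\tilde\vw_s}\le W\sqrt{\mu_s}$, and $\norm{\mu_s}_{L^4}\lesssim1$ by~\eqref{eq:noise}.
Form $S_1,S_2,V$ with the points $\tilde\vy_i$ and weights $c_i=1$, and set
\[
S:=\sum_{n\ge0}4^{-n}\bigl[S_1(2^{n+1}W)+S_2(2^{n+1}W)\bigr].
\]
By~\eqref{eq:units}, $\norm S_{L^2}\le40\Lambda V$.
Choose $n$ so that $[4^n,4^{n+1})$ contains $\mu_s$, or $\mu_s\mu_{s'}$, respectively. This shows that
\begin{equation}\label{eq:peel}
\Bigl|\sum_i\sigma_i\psi(\tilde\vw_s^T\tilde\vy_i)\Bigr|\le\mu_sS,\qquad
\Bigl|\sum_i\sigma_i\psi(\tilde\vw_s^T\tilde\vy_i)\psi(\tilde\vw_{s'}^T\tilde\vy_i)\Bigr|\le\mu_s\mu_{s'}S.
\end{equation}

We apply Lemma~\ref{lem:avg} with this $S$ to each summand in~\eqref{eq:split}.
Write $g_i$ and $q_i$ for $g_\phi$ and $q_\phi$ at the input $\vy_i+\beta_i\eps$.
For the first summand, average over $(\xi,\eps)$, where $\xi\sim\mathcal N(0,I_d)$ is independent of $\eps$, and take
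\[
F_i=\chi\bigl(|\xi^T(g_i-\eps)|-|\xi^T\eps|\bigr),\qquad h_i=\chi\,\xi^Tg_i,\qquad\nu=\chi\sum_s|\xi^T\va_s|\mu_s.
\]
Here $\sqrt{\pi/2}\,\E_\xi F_i=\chi\tilde\ell_\phi$, and $\norm\nu_{L^2}\le\sum_s\norm{\va_s}\norm\chi_{L^4}\norm{\mu_s}_{L^4}\lesssim\kappa A$.
For the second summand, average over $\eps$ and take $F_i=\varphi_{\eps}(q_i)$, $h_i=L_\varphi q_i$ and
\[
\nu=L_\varphi\Bigl[\Bigl(\sum_s\norm{\va_s}\mu_s\Bigr)^2+2\sum_s|\va_s^T\eps|\mu_s\Bigr].
\]
The Minkowski and Cauchy--Schwarz inequalities give $\norm\nu_{L^2}\lesssim L_\varphi(A^2+A)=4\kappa A$.
In both cases, expanding the network and using~\eqref{eq:peel} gives $\sum_i\sigma_ih_i\le\nu S$.
Each summand therefore contributes at most a constant times $\kappa A\Lambda V$.\qed
\end{proof}

We next fix the runs and let only the noise vary.

\begin{lemma}[Fluctuations of the noise]\label{lem:noise}
Fix points $\vy_i$, levels $\beta_i\in[0,\beta]$ and weights $\vc=(c_i)$.
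Let the $\eps_i$ be i.i.d.\ and satisfy~\eqref{eq:noise}.
Put $\vz_i:=\vy_i+\beta_i\eps_i$ and $V_0:=(\sum_ic_i^2\norm{\vy_i}^2)^{1/2}+\beta\sqrt d\norm\vc$.
Then, for $p\ge1$,
\[
\Bigl\|\sup_\phi\Bigl|\sum_i\sigma_ic_i\tilde\ell_\phi(\vz_i,\eps_i)\Bigr|\Bigr\|_{L^p}
\lesssim\kappa\bigl[A\Lambda V_0+(\sqrt d+A\sqrt p)\norm\vc\bigr].
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:noise}, $(\E\norm{\vz_i}^4)^{1/4}\lesssim\norm{\vy_i}+\beta\sqrt d$.
For any real function $\zeta$ of the noise, the Jensen and Cauchy--Schwarz inequalities then give
\begin{equation}\label{eq:EV}
\E\Bigl(\sum_ic_i^2\zeta(\eps_i)^2\norm{\vz_i}^2\Bigr)^{1/2}\lesssim\norm\zeta_{L^4}V_0.
\end{equation}

Consider the first summand in~\eqref{eq:split}, and let $Z:=\sup_\phi|\sum_i\sigma_ic_i\chi(\eps_i)\tilde\ell_\phi(\vz_i,\eps_i)|$.
The zero network has $\tilde\ell_\phi=0$, so removing the absolute value costs at most a factor of two in expectation.
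Apply~\eqref{eq:euclid} conditionally on the noise, with weights $c_i\chi(\eps_i)$, and then~\eqref{eq:EV}. This gives $\E Z\lesssim\kappa A\Lambda V_0$.
By~\eqref{eq:conc} with $Y_i\le A|c_i|\chi(\eps_i)$,
\[
\norm Z_{L^p}\lesssim\kappa A\bigl(\Lambda V_0+\sqrt p\norm\vc\bigr).
\]

For the second summand, apply~\eqref{eq:lt} conditionally on the noise and expand $q_\phi$. Its contribution is at most
\begin{equation}\label{eq:second}
2L_\varphi\bigl\|A^2S_2(W)+2AU\bigr\|_{L^p},\qquad
U:=\sup_{\norm\vw\le W}\Bigl\|\sum_i\sigma_ic_i\psi(\vw^T\vz_i)\eps_i\Bigr\|.
\end{equation}
Equations~\eqref{eq:units}, \eqref{eq:EV} and~\eqref{eq:conc} give $\norm{S_2(W)}_{L^p}\lesssim\Lambda V_0+\sqrt p\norm\vc$.

To bound $U$, take a $\frac12$-net of the unit sphere of $\R^d$ with at most $5^d$ points.
Then $U\le2\max_{\va}U_{\va}$, where $\va$ ranges over the net and $U_{\va}$ is $S_1(W)$ formed with the weights $c_i\va^T\eps_i$.
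By~\eqref{eq:units} and~\eqref{eq:EV}, $\E U_{\va}\lesssim\Lambda V_0$.
Since $|\psi|\le1$, we may apply~\eqref{eq:conc} with $Y_i\le|c_i\va^T\eps_i|$. Hence
\[
\bigl\|\max_{\va}|U_{\va}-\E U_{\va}|\bigr\|_{L^p}
\le5^{d/(p+d)}\max_{\va}\norm{U_{\va}-\E U_{\va}}_{L^{p+d}}\lesssim\sqrt{p+d}\,\norm\vc.
\]
Thus $\norm U_{L^p}\lesssim\Lambda V_0+(\sqrt p+\sqrt d)\norm\vc$.
Substituting into~\eqref{eq:second} and using $L_\varphi=4\kappa/(1+A)$ completes the proof.\qed
\end{proof}

We can now state the main result. For $p\ge1$, define
\begin{equation}\label{eq:rate}
\rate(p):=\frac1{\sqrt N}\Bigl[\kappa A\Lambda\bar M+\kappa(1+\beta A\Lambda)\sqrt d\,\Gamma_2+(\kappa A\Gamma_1+\Gamma_2)\sqrt p\Bigr].
\end{equation}

\begin{theorem}[Sharp PGD generalization bound]\label{thm:main}
Let the triples $(\vth_i,\vx_i^0,t_i)$ be i.i.d., with $n_i\ge k$.
Let the noise vectors $\eps_{i,j}$ be i.i.d., independent of the triples, and satisfy~\eqref{eq:noise}.
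There is a constant $C$, depending only on $K$, such that for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_\phi|\Etrue(\phi)-\hatE(\phi)|\le C\,\rate\bigl(\log(e/\delta)\bigr).
\]
For standard Gaussian noise, $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Let $\bar J_i(\phi):=\sum_j\omega_j\bar\ell_\phi(\vy_{i,j},\beta_i)$. Then $\hatE-\Etrue=\Delta_0+\Delta_1+\Delta_2$, where
\begin{align*}
\Delta_0&:=\frac1N\sum_{i,j}\omega_j\bigl(\norm{\eps_{i,j}}-\E\norm\eps\bigr),\\
\Delta_1(\phi)&:=\frac1N\sum_{i,j}\omega_j\bigl(\tilde\ell_\phi(\vz_{i,j},\eps_{i,j})-\bar\ell_\phi(\vy_{i,j},\beta_i)\bigr),\\
\Delta_2(\phi)&:=\frac1N\sum_i\bigl(\bar J_i(\phi)-\E\bar J_i(\phi)\bigr).
\end{align*}
Set $p:=\log(8/\delta)$.
The term $\Delta_0$ is a sum of independent centered sub-Gaussian variables, so $\norm{\Delta_0}_{L^p}\lesssim\Gamma_2\sqrt{p/N}$.

Conditionally on the triples, $\Delta_1$ is a sum of $N(k+1)$ independent centered processes.
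Symmetrize, and apply Lemma~\ref{lem:noise} with weights $c_{i,j}=\omega_j/N$.
Here $\norm\vc=\Gamma_2/\sqrt N$, and $V_0\le(\bar M+\beta\sqrt d\,\Gamma_2)/\sqrt N$ by~\eqref{eq:M}.
Since $\Gamma_2\le\Gamma_1$, the conditional $L^p$ norm of $\sup_\phi|\Delta_1|$ is $\lesssim\rate(p)$.
A variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}$.
Hence $|\Delta_0|+\sup_\phi|\Delta_1|\lesssim\rate(p)$ with probability at least $1-\delta/4$.

By Lemma~\ref{lem:runs}, $|\bar J_i|\lesssim\kappa A\Gamma_1$.
The same lemma, applied for each $j$ together with~\eqref{eq:M}, bounds the empirical Rademacher complexity of the functions $\bar J_i(\phi)$ by a constant times $\kappa A\Lambda\bar M/\sqrt N$.
Apply Theorem~\ref{thm:standard} to this class and to its negative, each with failure probability $\delta/4$.
This gives $\sup_\phi|\Delta_2|\lesssim\rate(p)$ with probability at least $1-\delta/2$.
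A union bound and $p\le3\log(e/\delta)$ finish the proof.\qed
\end{proof}

The first term of~\eqref{eq:rate} comes from the runs. Compared with~\eqref{eq:old}, the factor $\sqrt d$ has become $\kappa\le1$, and the $\sqrt d$ inside $R_0$ has become $\beta\le1$.
The second term comes from the noise and decays at least as fast as $(N(k+1))^{-1/2}$.
Each term is at most a constant times the generalization bound of~\cite{LB}, for all parameter values.
Unlike Theorem~\ref{thm:rad}, this result uses independent noise across iterates, as in standard diffusion training.

\section{Examples of PGD Trajectories Attaining the Bound}\label{sec:examples}

We now construct runs for which Theorem~\ref{thm:main} can be reversed.
Let $k\ge1$, $\gamma\in(0,1]$ and $\rho\in(0,1)$ be arbitrary. Let $R,r,\beta>0$, and assume
\begin{equation}\label{eq:range}
N\ge d\ge4,\quad A\ge1,\quad1\le\Lambda R\le\sqrt d,\quad\Lambda r\le\sqrt d,\quad\beta\le\min\{\tfrac12,\tfrac1\Lambda\}.
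\end{equation}
Use standard Gaussian noise and a single diffusion step, with $1-\bar\alpha=\beta^2$ and scalar embedding $\tau=R$.
The activation is $\psi(x)=\psi_0(L_1x)$, where $\psi_0(x):=\min\{1,\max\{0,x\}\}$.

Let $D:=\lfloor d/2\rfloor$, and let $\ve_1,\ldots,\ve_d$ be the standard basis.
Each run draws independent uniform labels $l\in\{1,\ldots,D\}$ and $l'\in\{d-1,d\}$, and solves~\eqref{eq:qp} with
\[
Q=\lambda\operatorname{diag}(1-\rho,\ldots,1-\rho,1+\rho),\quad\vb=0,\quad\vu=R(\ve_l+\ve_{l'}),\quad\vx^0=-r\ve_l.
\]
We choose $\lambda>0$ so that $Q$ has Frobenius norm $R$, and set $\tol=(1-\rho)\rho^{k-1}r$.
The optimum is $0$, the contraction factor is $\rho$, and the $n$th iterate is $-\rho^nr\ve_l$.
Every run stops after exactly $k$ steps, so $\hat r_k=r$.
Also $R_*=(1+\sqrt3)R+\beta\le4R$. In particular, $\rate(p)$ is deterministic.

\begin{theorem}[Matching lower bound]\label{thm:lower}
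There is an absolute constant $c_0>0$ such that, for this family and every width $m\ge1$,
\[
\E\Delta\ge c_0\rate(1)\qquad\text{and}\qquad
\Prob\bigl(\Delta\ge c_0\rate(\log(e/\delta))\bigr)\ge\delta\quad\text{for }e^{-N}\le\delta\le c_0.
\]
\end{theorem}

\begin{proof}
We use only networks $\va\psi_0(\vw^T\vz)$ with $\norm\va\le A$ and $\norm\vw\le\Lambda$, which belong to~\eqref{eq:class}.
For each network below, the bound on $\vw$ follows from $1/R\le\Lambda$.
Write $\tilde\vx=\sqrt{1-\beta^2}\,\vx+\beta\eps$ for the first block of $\vz$.
Since $A\ge1$, we have $A/(A+\sqrt d)\ge\kappa/4$.

\smallskip\noindent\emph{Step 1: two Gaussian estimates.}
If $X\sim\mathcal N(\mu,v)$ with $\mu\ge0$ and $H$ is odd, then
\begin{equation}\label{eq:odd}
\E H(X)=\sqrt{\frac2{\pi v}}\int_0^\infty H(x)\,e^{-(x^2+\mu^2)/(2v)}\sinh(x\mu/v)\,dx.
\end{equation}
In particular, $\E H(X)$ is monotone in the values of $H$ on $[0,\infty)$.

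For $G\sim\mathcal N(0,1)$ and $h>0$, let $\Psi_h(s):=\E\sqrt{(s-G)^2+h^2}$.
This is the average of $\norm{s\ve_d-\eps}$ over the last coordinate of $\eps$ when the other coordinates have norm $h$.
We have $\Psi_h'(s)=\E H(s+G)$ with $H(x)=x/\sqrt{x^2+h^2}$.
For $s,x\ge0$, this function satisfies $H(x)\ge\min\{x,s+1\}/(s+1+h)$.
The variable $s+G$ clipped to $[-s-1,s+1]$ has mean $\int_0^s\Prob(|x+G|<s+1)\,dx\ge s/2$.
By monotonicity, $\Psi_h'(s)\ge s/(2(s+1+h))$. Therefore
\begin{equation}\label{eq:Psi}
\Psi_h(s')-\Psi_h(s)\ge\frac{s'^2-s^2}{4(A+1+h)},\qquad0\le s\le s'\le A.
\end{equation}
Below, $h$ always denotes the norm of the first $d-1$ noise coordinates.

\smallskip\noindent\emph{Step 2: the run term.}
For $\varsigma\in\{-1,1\}^D\times\{0\}^{d-D}$, consider
\[
g_\varsigma(\vz)=A\ve_d\,\psi_0\Bigl(\frac{\tau}{2R}+\frac{\Lambda\,\varsigma^T(\vu-\tilde\vx)}{16\sqrt D}\Bigr).
\]
At iterate $j$ of a run with label $l$, the argument of $\psi_0$ is $\frac12+\varsigma_lb_j-\Lambda\beta\zeta/16$, where
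\[
b_j:=\frac{\Lambda\bigl(R+\sqrt{1-\beta^2}\,\rho^{k-j}r\bigr)}{16\sqrt D}\le\frac14,\qquad\zeta:=\frac{\varsigma^T\eps}{\sqrt D}.
\]
The pair $(\zeta,h)$ is independent of the last noise coordinate, and its law does not depend on $\varsigma$.
So the loss averaged over the noise is $F(\varsigma_lb_j)$, where $F(b):=\E\Psi_h\bigl(A\psi_0(\frac12+b-\Lambda\beta\zeta/16)\bigr)$.

The integrand is nondecreasing in $b$.
The event $\{|\zeta|\le1,\ h\le2\sqrt d\}$ has probability at least $0.4$.
On this event no clipping occurs at $b=\pm b_j$, and the numerator in~\eqref{eq:Psi} is at least $A^2b_j$.
Hence $F(b_j)-F(-b_j)\gtrsim\kappa Ab_j$.

Let $\hat p_l$ be the fraction of runs with label $l$, and choose $\varsigma_l$ to be the sign of $\hat p_l-1/D$, breaking ties arbitrarily.
These deviations sum to zero, so
\[
\E[\Delta\mid\text{labels}]\ge\frac12\sum_{l=1}^D\Bigl|\hat p_l-\frac1D\Bigr|\sum_j\omega_j\bigl(F(b_j)-F(-b_j)\bigr).
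\]
The binomial variable $N\hat p_l$ has variance $v\ge N/(2D)\ge1/2$ and fourth central moment at most $3v^2+v\le5v^2$.
By H\"older's inequality, its mean absolute deviation is at least $\sqrt{v/5}$. It follows that
\begin{equation}\label{eq:low1}
\E\Delta\gtrsim\kappa A\sqrt{D/N}\sum_j\omega_jb_j\gtrsim\kappa A\Lambda\bar M/\sqrt N.
\end{equation}

\smallskip\noindent\emph{Step 3: the noise term.}
Let $\Pi$ be the projection onto coordinates $D+1,\ldots,d-1$. Its rank $D'$ is at least $d/4$. Set
\[
c_j:=\frac{\omega_j}{\sqrt N\,\Gamma_2}\le\frac1{\sqrt d},\qquad
\bar\eps:=\sum_{i,j}c_j\Pi\eps_{i,j}\sim\mathcal N(0,\Pi),\qquad\vv:=\frac{\bar\eps}{\norm{\bar\eps}}.
\]
Consider the two pairs of networks
\[
\text{(a)}\ \ g_\pm=\mp A\vv\,\psi_0(\tau/R),\qquad
\text{(b)}\ \ g_\pm=A\ve_d\,\psi_0\Bigl(\frac\tau{2R}\pm\frac\Lambda4\vv^T\tilde\vx\Bigr).
\]
The vector $\vv$ is orthogonal to $\ve_d$ and to every iterate.
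Reflecting the noise in the direction $\vv$ therefore exchanges the two losses $\ell_+,\ell_-$ of either pair.
Thus $\Etrue(g_+)=\Etrue(g_-)$ for every value of $\vv$, and $2\Delta\ge\hatE(g_+)-\hatE(g_-)$.

Given $\bar\eps$, the vector $\eps_{i,j}$ has law $\mathcal N(c_j\bar\eps,I_d-c_j^2\Pi)$.
So $\zeta:=\vv^T\eps_{i,j}$ has mean $\mu=c_j\norm{\bar\eps}$ and variance in $[\frac34,1]$.
The component orthogonal to $\vv$ is independent of $\zeta$ and has mean norm at most $\sqrt d$.
The last coordinate remains standard normal and independent of the others.

Let $H(\zeta):=\E[\ell_+-\ell_-\mid\bar\eps,\zeta]$ at sample $(i,j)$. This function is odd.
In case (a), $\ell_+-\ell_-=4A\zeta/(\ell_++\ell_-)$. In case (b) we can use~\eqref{eq:Psi}.
In both cases $H\ge0$ on $[0,\infty)$, and for $\zeta\in[1,2]$ Jensen's inequality gives
\[
\text{(a)}\ \ H(\zeta)\ge\frac{2A}{A+2+\sqrt d}\gtrsim\kappa,\qquad
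\text{(b)}\ \ H(\zeta)\ge\frac{A^2\Lambda\beta}{8(A+3+\sqrt d)}\gtrsim\kappa\beta A\Lambda.
\]
Let $b$ denote $\kappa$ in case (a) and $\kappa\beta A\Lambda$ in case (b).
If $\norm{\bar\eps}\le2\sqrt d$, then $\mu\le2$. Restricting the integral in~\eqref{eq:odd} to $[1,2]$ therefore gives
\[
\E[\ell_+-\ell_-\mid\bar\eps]\gtrsim b\,c_j\norm{\bar\eps}\,\mathbf 1\{\norm{\bar\eps}\le2\sqrt d\}.
\]
The mean of $\norm{\bar\eps}\,\mathbf 1\{\norm{\bar\eps}\le2\sqrt d\}$ is at least
\[
\E\norm{\bar\eps}-\frac{\E\norm{\bar\eps}^2}{2\sqrt d}\ge\Bigl(\sqrt{2/\pi}-\frac12\Bigr)\sqrt{D'}\gtrsim\sqrt d.
\]
Sum over $(i,j)$ with weights $\omega_j/N$, and use $\sum_j\omega_jc_j=\Gamma_2/\sqrt N$. The two cases together yield
\begin{equation}\label{eq:low2}
\E\Delta\gtrsim\kappa(1+\beta A\Lambda)\sqrt d\,\Gamma_2/\sqrt N.
\end{equation}

\smallskip\noindent\emph{Step 4: the confidence term.}
For independent centered real variables $X_i$, symmetrization and Jensen's inequality give
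\begin{equation}\label{eq:desym}
\Bigl\|\sum_iX_i\Bigr\|_{L^p}\ge\frac12\Bigl\|\sum_i\sigma_i\E|X_i|\Bigr\|_{L^p}.
\end{equation}
Moreover, $\norm{\sum_{i\le N}\sigma_i}_{L^p}\gtrsim\sqrt{pN}$ for $1\le p\le N$.
To see this, form $\lfloor p\rfloor$ blocks of size at least $N/(2p)$.
Each block sum has mean absolute value $\gtrsim\sqrt{N/p}$ by Khintchine's inequality.
Apply~\eqref{eq:desym} to the block sums, and keep only the event, of probability at least $2^{-p}$, on which all signs are positive.
Consequently, for every fixed network and $1\le p\le N$,
\[
\norm\Delta_{L^p}\gtrsim\sqrt{p/N}\;\E|J_1-\E J_1|.
\]

For $g=A\ve_d\psi_0(u_d/R)$, conditioning on $l'$ and using~\eqref{eq:Psi} gives
\[
\E|J_1-\E J_1|\ge\tfrac12\Gamma_1\E[\Psi_h(A)-\Psi_h(0)]\gtrsim\kappa A\Gamma_1.
\]
For $g=0$, inequality~\eqref{eq:desym} and Khintchine's inequality give $\E|J_1-\E J_1|\gtrsim\Gamma_2\,\E|\norm\eps-\E\norm\eps|$.
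The last factor is bounded below uniformly in $d$: it is positive for each $d$, and $\norm\eps-\sqrt d$ converges in law to $\mathcal N(0,\frac12)$.
Combining these bounds with~\eqref{eq:low1} and~\eqref{eq:low2}, we obtain
\[
\norm\Delta_{L^p}\gtrsim\rate(p),\qquad1\le p\le N.
\]
The case $p=1$ is the first assertion.

Integrating the tail bound of Theorem~\ref{thm:main} gives $\norm\Delta_{L^{2p}}\lesssim\rate(p)$.
The Paley--Zygmund inequality for $\Delta^p$ now shows that
\[
\Prob\bigl(\Delta\ge\tfrac12\norm\Delta_{L^p}\bigr)\ge\frac14\Bigl(\frac{\norm\Delta_{L^p}}{\norm\Delta_{L^{2p}}}\Bigr)^{2p}\ge e^{-C_1p}
\]
for an absolute constant $C_1\ge1$.
For $e^{-N}\le\delta\le e^{-C_1}$, the choice $p=\log(1/\delta)/C_1$ lies in $[1,N]$ and proves the second assertion.\qed
\end{proof}

\section{Discussion on Learning from Solver Iterates}\label{sec:discussion}

Take $\gamma=1$, fix the confidence level, and suppose that $A\ge1$ and $\Lambda R_*\ge1$. The rate~\eqref{eq:rate} then has order
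\begin{equation}\label{eq:simple}
\frac{\kappa A\Lambda}{\sqrt N}\left[R_*+\frac{(1-\rho^{k+1})\,\hat r_k}{(k+1)(1-\rho)}+\Bigl(\beta+\frac1{A\Lambda}\Bigr)\sqrt{\frac d{k+1}}\right].
\end{equation}
If $\Lambda$, $\beta$, $R_*$ and $r_k$ are of constant order, the bound of~\cite{LB} has order $Ad/\sqrt N$.
The number of runs that suffices for a given gap therefore drops by a factor of order $d\min\{d,k+1\}/\kappa^2$.
This factor is at least $d$ even when $A\ge\sqrt d$, where the outputs of the network can be as large as the noise.

The three terms in~\eqref{eq:simple} respond differently to $k$.
The first can be reduced only by new solver runs.
The third falls below the first once $k+1\ge d(\beta+1/(A\Lambda))^2/R_*^2$, and further iterates bring little benefit.
The second eventually grows if the tolerance is fixed.
Indeed, for $k\ge2$ the stopping rule fails at step $n_i-1$, so
\[
\tol<\norm{\vx_{i,2}-\vx_{i,1}}\le2\rho^{k-2}\hat r_k.
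\]

The decay of the third term is due to the fresh noise that each iterate receives.
Our proof gives the same decay for $k+1$ copies of the final iterate.
What distinct iterates add is a different risk, one that also measures accuracy away from the optimum.
This is the information that GLENS~\cite{glens} exploits, and the second term of~\eqref{eq:simple} is its worst-case cost in the generalization gap.

\section{Conclusion}\label{sec:conclusion}

We removed the factor $\sqrt d$ from the Rademacher bound of Li and Beeson and proved a generalization bound for PGD paths under Gaussian diffusion noise.
The new bound separates the contribution of the $N$ solver runs from that of the $N(k+1)$ noise draws.
It holds for all parameter values, and in the range~\eqref{eq:range} it gives the worst-case two-sided uniform gap up to an absolute constant.
The exact rate outside this range, and the gap of particular training algorithms, are left for future work.

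\end{document}
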